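# A Short Proof of Asymptotic Normality for the Stabilized Estimator of Maximal Association with a Survival Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Luedtke and McKeague introduced a stabilized one-step estimator of the largest absolute marginal slope between many predictors and a right-censored outcome. This paper gives a short proof of their asymptotic normality theorem. The obstacle is that the censoring distribution is estimated from the whole sample, which destroys the martingale structure of the estimator. We restore that structure by replacing the estimate with a deterministic local perturbation of the truth, and show that finitely many perturbations suffice. No entropy calculations are needed. The proof allows $\log p=o(n^{1/2})$ in place of $o(n^{1/4})$ and removes a stability condition on the selected predictors. We use the efficient influence function as those authors define it, by projection. Its explicit formula in their preprint has a sign error. We treat that sign too, and show by example that it must be corrected for the theorem to hold.

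## 1 Introduction

Genomic and virological studies often record a censored survival time together with far more predictors than subjects. A first question is whether any predictor is associated with the outcome, and a valid answer must allow for the selection of the most promising one. Huang, Luedtke and McKeague (2021), henceforth HLM, proposed to select a predictor from the first $j$ observations, evaluate a one-step estimator of its slope at observation $j+1$, and take a weighted average over $j$. Their main result, Theorem 4.1, gives a normal limit for this average. All our references to HLM, and our comparisons with their proof, concern the 2021 arXiv version.

If the censoring distribution were known, the centered average would be close to a martingale. However, the full-sample Kaplan–Meier estimator enters every response, every fitted regression and every weight, so each summand depends on the future. The proof in HLM rests on twenty-two lemmas. Its tools include entropy bounds for VC-hull classes, a bracketing inequality for counting process integrals (van de Geer, 1995), and a uniform central limit theorem for martingale arrays (Bae et al., 2010).

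Our proof treats all of this dependence at once, in three steps.

1. Replace the estimated cumulative censoring hazard by $\Lambda+h/\sqrt n$, where $h$ is a fixed function. The summands become adapted, and an exact formula shows that their conditional bias is $o(n^{-1/2})$. Chebyshev's inequality then controls the remainder.
2. Integration by parts shows that the remainder is Lipschitz in $h$ for the supremum norm.
3. The normalized Nelson–Aalen error has a tight limit that does not involve the predictors. With high probability it therefore lies near one of finitely many fixed functions $h$.

The dimension enters through a single union bound. The whole argument uses one identity and three auxiliary lemmas.

The ingredients have precedents. Stabilization is due to Luedtke and van der Laan (2018), who obtained the range $\log p=o(n^{1/2})$ without censoring. Synthetic responses come from Koul et al. (1981). Our bias formula is an instance of the double robustness of augmented inverse probability weighting (van der Laan and Robins, 2003). Reducing an estimator to finitely many local values is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). The closest precedent for steps 2 and 3 is its function-valued form in Theorem 2.3 of van der Vaart and Wellner (2007), which concerns i.i.d. empirical processes. Our contribution is to use this device to recover adaptedness in the stabilized estimator. The leading martingale and the selection error are handled essentially as in HLM. Huang, Liu and McKeague (2024) give an analogous theorem for mediation effects, again with $\log p=o(n^{1/4})$.

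Section 2 fixes the model and states the three classical results that we use. Section 3 computes the bias for one predictor, and Section 4 states the theorem. Section 5 comments on the argument. The Appendix contains the remaining proofs.

## 2 Preliminaries

Let $T$ be a log survival time with $ET^2<\infty$, and let $\boldsymbol U=(U_1,\dots,U_p)$ with $p=p_n$. The censoring time $C$ is independent of $(T,\boldsymbol U)$. The data are i.i.d. copies $O_1,\dots,O_n$ of $O=(X,\delta,\boldsymbol U)\sim P$, where $X=T\wedge C$ and $\delta=1(T\le C)$. As in HLM, $X$ takes values in $\mathcal T=(-\infty,\tau]$. The laws of $T$ and of $C$ are fixed, but the joint law of $(T,\boldsymbol U)$ may change with $n$.

We keep HLM's labels for the assumptions. Their (A.4) and (A.5) belong to a different theorem.

* **(A.1)** There is a constant $B$ with $|U_k|\le B$ for all $k$ and $n$.
* **(A.2)** $G(t)=\mathrm P(C\ge t)$ is continuous, and $G(\tau)>0$.
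* **(A.3)** $\mathrm P(X\ge\tau)>0$.

Since $\mathrm P(C>\tau)>0$ and $X\le\tau$, we have $T\le\tau$. The synthetic response $\tilde Y=\delta X/G(X)$ therefore satisfies $E[\tilde Y\mid T,\boldsymbol U]=T$. The target is
$$
\Psi(P)=\max_{k\le p}|\psi_k|,\qquad 
\psi_k=\frac{\operatorname{Cov}(U_k,T)}{\operatorname{Var}(U_k)}=\frac{\operatorname{Cov}(U_k,\tilde Y)}{\operatorname{Var}(U_k)} .
$$

Let $\mathbb P_j$ and $\mathcal F_j$ be the empirical distribution and the $\sigma$-field of $O_1,\dots,O_j$. Put $\Lambda=-\log G$ and $I_s=1(X\ge s)$, and let $dM(s)=1(X\in ds,\delta=0)-I_s\,d\Lambda(s)$. Integrals are over $\mathcal T$ unless limits are shown. Integrating out $C$ given $(T,\boldsymbol U)$ yields
$$
P\int w(\boldsymbol U,s)\,dM(s)=0\quad\text{for every bounded measurable } w. \tag{1}
$$

Write $\|\cdot\|$ for the supremum norm and $\mathrm{TV}$ for total variation. Call $D$ an *integrator* if it is right-continuous, has bounded variation on $\mathcal T$, and vanishes at $-\infty$. For an integrator $D$ and a left-continuous $f$ of bounded variation, integration by parts gives
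$$
\sup_{x\in\mathcal T}\Big|\int_{(-\infty,x]}f\,dD\Big|\le\{\|f\|+\mathrm{TV}(f)\}\,\|D\|. \tag{2}
$$

Let $y_j(s)=\mathbb P_jI_s$ and $H_j(t)=\mathbb P_j[(1-\delta)1(X\le t)]$, with population versions $y$ and $H$. Then $d\Lambda=dH/y$. The Nelson–Aalen and Kaplan–Meier estimators are
$$
\hat\Lambda_j(t)=\int_{(-\infty,t]}\frac{dH_j}{y_j},\qquad \hat G_j(t)=\prod_{s<t}\{1-\Delta\hat\Lambda_j(s)\}.
$$

We use the following three results.

**(F1)** (Bercu and Touati, 2008, Theorem 2.1.) If $Z_1,\dots,Z_j$ are independent, centered and square integrable, then for $t,b>0$,
$$
\mathrm P\Big(\Big|\sum_i Z_i\Big|\ge t,\ \sum_i(Z_i^2+EZ_i^2)\le b\Big)\le2e^{-t^2/(2b)}.
$$

**(F2)** (Breslow and Crowley, 1974; for general laws, van der Vaart and Wellner, 1996, Example 3.9.19.) Under (A.2) and (A.3), $\hat h_n=\sqrt n(\hat\Lambda_n-\Lambda)$ converges weakly, for the supremum norm on $\mathcal T$, to $\mathbb G(t)=W(\int_{-\infty}^t d\Lambda/y)$, where $W$ is Brownian motion. In particular, $\mathbb G$ is continuous and vanishes at $-\infty$. The atom of $T$ at $\tau$ is harmless here, since moving it beyond $\tau$ almost surely leaves $\hat\Lambda_n$ unchanged on $\mathcal T$.

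**(F3)** (Gaenssler et al., 1978, Theorem 2.) Let $\zeta_{nj}$ be a martingale difference array, and let $E_j$ denote expectation given the past of $\zeta_{nj}$. If $\sum_jE_j\zeta_{nj}^2\to1$ and $\sum_jE_j[\zeta_{nj}^21(|\zeta_{nj}|>\epsilon)]\to0$ in probability for every $\epsilon>0$, then $\sum_j\zeta_{nj}\to\mathcal N(0,1)$ in distribution.

## 3 Slope estimation with a single predictor

### 3.1 One-step estimator

The censoring distribution enters the estimator through a pair $\eta=(g,L)$, where $g$ is bounded and measurable and $L$ is an integrator. The true and estimated pairs are
$$
\eta_0=(1/G,\Lambda),\qquad \hat\eta_j=(1/\hat G_j,\hat\Lambda_j).
$$
Fix $k$, a pair $\eta$ and a distribution $P'$ of $O$, and put $Y_g=\delta Xg(X)$. Define
$$
\mu=P'U_k,\qquad v=\operatorname{Var}_{P'}(U_k),\qquad \alpha=P'Y_g,\qquad \psi=\operatorname{Cov}_{P'}(U_k,Y_g)/v,
$$
$$
e(u,s)=P'[Y_gI_s]+\frac{\operatorname{Cov}_{P'}(U_kI_s,Y_gI_s)}{\operatorname{Var}_{P'}(U_kI_s)}\,(u-P'[U_kI_s]),\qquad |u|\le B, \tag{3}
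$$
$$
\phi(O)=\frac{U_k-\mu}{v}\Big\{Y_g-\alpha-\psi(U_k-\mu)+(1-\delta)e(U_k,X)-\int e(U_k,s)I_s\,dL(s)\Big\}. \tag{4}
$$
We need two instances of these definitions.

* For $(P',\eta)=(P,\eta_0)$, we write $\mu_k,v_k,\alpha_0,\psi_k,e_k,\phi_k$, and $\sigma_k^2=\operatorname{Var}_P(\phi_k)$. By (1), $P\phi_k=0$.
* For $P'=\mathbb P_j$, we write $\mu_{jk},v_{jk},\alpha_j^\eta,\psi_{jk}^\eta,e_{jk}^\eta,\phi_{jk}^\eta$, and $(\sigma_{jk}^\eta)^2=\operatorname{Var}_{\mathbb P_j}(\phi_{jk}^\eta)$.

At $\eta=\hat\eta_n$, the function $e_{jk}^\eta$ is HLM's fitted regression $\hat E_j$. Their one-step estimator $\Psi_k(\hat P_{nj})+\mathrm{IF}^*_k(O\mid\hat P_{nj})$, evaluated at a single observation $O$, is $\psi_{jk}^\eta+\phi_{jk}^\eta(O)$.

The sign of the terms containing $e$ needs comment. HLM define $\mathrm{IF}^*_k$ by projecting the inverse-weighted influence function, which is $\phi_k$ without those terms, onto the orthogonal complement of the integrals $\int w(U_k,s)\,dM(s)$. Let $E_0(u,s,k)=E[\tilde Y\mid U_k=u,X\ge s]$. Since $\tilde Y=0$ for censored subjects, the martingale isometry gives
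$$
E\Big[\tilde Y\int w\,dM\,\Big|\,U_k\Big]=-\int w\,E[\tilde YI_s\mid U_k]\,d\Lambda=-E\Big[\int E_0\,dM\int w\,dM\,\Big|\,U_k\Big].
$$
The projection thus *adds* $\int E_0\,dM$ to $\tilde Y$, and it equals $\phi_k$ when $e_k=E_0$. Displays (8)–(11) of HLM subtract this integral. The sign in (4) agrees with the later treatment of Huang, Liu and McKeague (2024, displays (3.10)–(3.11)). Proposition 4.3 covers the opposite sign.

### 3.2 Effect of perturbing $G$

**Lemma 3.1.** *In (4), let $\mu,\alpha,\psi$ and $v>0$ be arbitrary constants, and let $e$ be any bounded measurable function. Let $\eta=\eta_0+(D/G,D)$ for an integrator $D$. Then*
$$
\begin{aligned}
v\,(\psi+P\phi-\psi_k)={}&(\psi-\psi_k)(v-v_k)+(\mu_k-\mu)\{\alpha_0-\alpha-\psi(\mu_k-\mu)\}\\
&+\int P\big[(U_k-\mu)\{\tilde Y-e(U_k,s)\}I_s\big]\,dD(s).
\end{aligned} \tag{5}
$$

*Proof.* We have $Y_g=\tilde Y\{1+D(X)\}=\tilde Y+\int\tilde YI_s\,dD(s)$. The expression in braces in (4) is therefore
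$$
\tilde Y-\alpha-\psi(U_k-\mu)+\int e\,dM+\int(\tilde Y-e)I_s\,dD .
$$
Multiply by $U_k-\mu$ and take expectations. Now use (1), Fubini's theorem, and the identities
$$
P[(U_k-\mu)(\tilde Y-\alpha)]=\psi_kv_k+(\mu_k-\mu)(\alpha_0-\alpha),\qquad P(U_k-\mu)^2=v_k+(\mu_k-\mu)^2. \qquad\square
$$

## 4 Stabilized one-step estimator

Let $q_n<n$ be a positive integer and put $N=n-q_n$. For $q_n\le j\le n$, let $k_j$ maximize $|\psi_{jk}^{\hat\eta_j}|$ over $k$, and let $m_j\in\{-1,1\}$ be the sign of the maximizing slope. Ties are resolved by a fixed rule, so $(k_j,m_j)$ is $\mathcal F_j$-measurable. With
$$
\hat\sigma_{nj}=\sigma_{jk_j}^{\hat\eta_n},\qquad \bar\sigma_n^{-1}=\frac1N\sum_{j=q_n+1}^{n}\hat\sigma_{nj}^{-1},
$$
the estimator of HLM is
$$
S_n^*=\frac1N\sum_{j=q_n}^{n-1}\frac{\bar\sigma_n}{\hat\sigma_{nj}}\,m_j\big\{\psi_{jk_j}^{\hat\eta_n}+\phi_{jk_j}^{\hat\eta_n}(O_{j+1})\big\}. \tag{6}
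$$
The proof shows that all denominators are positive with probability tending to one. The remaining conditions are as follows.

* **(A.6)** $v_k$, $\operatorname{Var}(U_kI_s)$ and $\sigma_k^2$ are bounded away from zero, uniformly in $n$, $k$ and $s\in\mathcal T$.
* **(A.7′)** $P[(U_k-\mu_k)\{\tilde Y-e_k(U_k,s)\}I_s]=0$ for all $k$ and $s\in\mathcal T$.
* **(A.8)** For a sufficiently large constant $c$, there are nonempty sets $\mathcal K_n^*\subseteq\{1,\dots,p_n\}$ such that
$$
\min_{k\in\mathcal K_n^*}|\psi_k|-\max_{l\notin\mathcal K_n^*}|\psi_l|\ge c\sqrt{\frac{\log(n\vee p_n)}{q_n}},\qquad 
\max_{k,l\in\mathcal K_n^*}\big||\psi_k|-|\psi_l|\big|=o(n^{-1/2}).
$$
A maximum over the empty set is zero.

**Theorem 4.1.** *Let $n-q_n\to\infty$, $n/q_n=O(1)$ and $\log p_n=o(n^{1/2})$. Assume (A.1)–(A.3), (A.6) and (A.7′). If either (A.8) holds or $\Psi(P)=0$, then*
$$
\sqrt{n-q_n}\,\bar\sigma_n^{-1}\{S_n^*-\Psi(P)\}\overset{d}{\longrightarrow}\mathcal N(0,1).
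$$

Appendix A proves the theorem, using three lemmas established in Appendix B.

**Remark 4.2.** The hypotheses of HLM's Theorem 4.1 imply ours. Their growth conditions are stronger. The first part of their (A.7) requires the fitted regression to be consistent for $E_0$, that is, $e_k=E_0(\cdot,\cdot,k)$. Then $\phi_k=\mathrm{IF}_k^*(\cdot\mid P)$, and (A.7′) follows by conditioning on $(U_k,I_s)$. The second part of their (A.7) requires $E_0$ to change by only $o(n^{-1/2})$ between successively selected predictors, and we do not use it.

Condition (A.7′) also holds whenever the predictors have population mean zero, since it is then a normal equation of the least squares fit (3). In that case no regression model needs to be correct, although $\phi_k$ need not be efficient.

**Proposition 4.3.** *Reverse the sign of both terms containing $e$ in (4), and assume the conditions of Theorem 4.1 for the resulting functions. Let $\gamma_k(s)=2\operatorname{Cov}(U_k,T1(T\ge s))/v_k$. Then*
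$$
\frac{\sqrt N\{S_n^*-\Psi(P)\}}{\bar\sigma_n}=\frac1{\sqrt N}\sum_{j=q_n}^{n-1}\frac{m_j}{\sigma_{k_j}}\Big\{\phi_{k_j}(O_{j+1})+\int\gamma_{k_j}\,d(\hat\Lambda_n-\Lambda)\Big\}+o_p(1). \tag{7}
$$
*The limit is $\mathcal N(0,1)$ if $N/n\to0$, or if $T$ is independent of each $U_k$. There is an example satisfying all the hypotheses of HLM's Theorem 4.1 in which the limit is $\mathcal N(0,5/6)$.*

The proposition is proved in Appendix C. It plays no part in the proof of Theorem 4.1.

## 5 Discussion

The proof separates two kinds of estimated quantity. The high-dimensional ones are computed from past observations once $\eta$ is fixed, so uniform convergence at rate $\sqrt{\log(n\vee p)/n}$ is enough for them. Their errors appear in (5) only as products, which explains the condition $\log p=o(n^{1/2})$. The censoring estimator does use future observations, but its normalized error is asymptotically tight whatever the dimension. Its dependence on the summands never has to be calculated.

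HLM also study numerically a variant in which the regressions and predictor moments are computed from the full sample. That variant lies outside their theorem and ours.

# Appendix

## A Proof of Theorem 4.1

Put
$$
F=1+|\delta X|,\qquad r_n=\sqrt{\log(n\vee p_n)/q_n}.
$$
The hypotheses give $PF^2<\infty$, $n^{-1/2}=o(r_n)$ and $r_n^2=o(n^{-1/2})$.

Throughout, $n$ is sufficiently large. Constants denoted by $K$ or $K_i$, and those implicit in $\lesssim$, depend only on $\tau$, the laws of $T$ and $C$, the bounds in (A.1) and (A.6), and $\sup_n n/q_n$. From the definitions, $|\psi_k|+\|e_k\|\lesssim1$ and $|\phi_k|\lesssim F$.

Let $\|(g,L)\|=\|g\|+\|L\|$, and define
$$
\Theta_n=\{\eta=(g,L):\ \|\eta-\eta_0\|\le K_2r_n,\ \mathrm{TV}(L)\le\Lambda(\tau)+1\},
$$
where $K_2$ is supplied by Lemma B.2. Lemma B.1 provides constants $\varepsilon_n\to0$ and events $A_j\in\mathcal F_j$, depending on $n$, such that $\Omega_n=\bigcap_{j=q_n}^nA_j$ has probability tending to one. Lemmas B.2 and B.3 show that on $A_j$, for all $k$ and all $\eta,\eta'\in\Theta_n$,
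$$
\hat\eta_j\in\Theta_n,\qquad \big\|1/\hat G_j-(1+\hat\Lambda_j-\Lambda)/G\big\|\lesssim r_n^2, \tag{8}
$$
$$
|\mu_{jk}-\mu_k|+|v_{jk}-v_k|+|\alpha_j^\eta-\alpha_0|+|\psi_{jk}^\eta-\psi_k|+\|e_{jk}^\eta-e_k\|\le K_3r_n, \tag{9}
$$
$$
|\phi_{jk}^\eta-\phi_k|/F+|\sigma_{jk}^\eta-\sigma_k|\lesssim r_n+\varepsilon_n, \tag{10}
$$
$$
|\psi_{jk}^\eta-\psi_{jk}^{\eta'}|+|\phi_{jk}^\eta-\phi_{jk}^{\eta'}|/F+|\sigma_{jk}^\eta-\sigma_{jk}^{\eta'}|\lesssim\|\eta-\eta'\|. \tag{11}
$$
In particular, $v_{jk}$ and $\sigma_{jk}^\eta$ are bounded away from zero on $A_j$.

Sums over $j$ now run from $q_n$ to $n-1$. For $\eta\in\Theta_n$, let $\xi_j(\eta)=0$ off $A_j$, and on $A_j$ let
$$
\xi_j(\eta)=m_j\left\{\frac{\psi_{jk_j}^\eta+\phi_{jk_j}^\eta(O_{j+1})-\psi_{k_j}}{\sigma_{jk_j}^\eta}-\frac{\phi_{k_j}(O_{j+1})}{\sigma_{k_j}}\right\}.
$$
Put $R_n(\eta)=N^{-1/2}\sum_j\xi_j(\eta)$. By (9)–(11),
$$
|\xi_j(\eta)|\lesssim(r_n+\varepsilon_n)F(O_{j+1}),\qquad |\xi_j(\eta)-\xi_j(\eta')|\lesssim\|\eta-\eta'\|\,F(O_{j+1}). \tag{12}
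$$

On $\Omega_n$, definition (6) gives $\sqrt N\bar\sigma_n^{-1}\{S_n^*-\Psi(P)\}=\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}$, where
$$
\mathrm{(I)}=\frac1{\sqrt N}\sum_j\frac{m_j\phi_{k_j}(O_{j+1})}{\sigma_{k_j}},\qquad \mathrm{(II)}=R_n(\hat\eta_n),
$$
$$
\mathrm{(III)}=\frac1{\sqrt N}\sum_j\frac{m_j\psi_{k_j}-\Psi(P)}{\hat\sigma_{nj}}+\frac{\Psi(P)}{\sqrt N}\Big(\frac1{\hat\sigma_{nq_n}}-\frac1{\hat\sigma_{nn}}\Big).
$$

**Term (I).** Given $\mathcal F_j$, the variable $m_j\phi_{k_j}(O_{j+1})/\sigma_{k_j}$ has mean zero and variance one. It is bounded by $KF(O_{j+1})$, so the conditional Lindeberg sum is at most $K^2P[F^21(KF>\epsilon\sqrt N)]\to0$. By (F3), (I) converges in distribution to $\mathcal N(0,1)$.

**Term (II), with a fixed perturbation.** Fix a nonrandom integrator $h$ and set
$$
\eta_{n,h}=\eta_0+n^{-1/2}(h/G,h).
$$
This pair lies in $\Theta_n$ for large $n$. Because it is nonrandom, everything in $\xi_j(\eta_{n,h})$ except $O_{j+1}$ is $\mathcal F_j$-measurable. We can therefore compute the conditional mean from Lemma 3.1, with $D=h/\sqrt n$.

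By (9), the first two terms on the right of (5) are $O(r_n^2)$. By (9) and (A.7′), the integrand in the third is $O(r_n)$ uniformly in $s$. Since $P\phi_k=0$, it follows that
$$
\big|E[\xi_j(\eta_{n,h})\mid\mathcal F_j]\big|\lesssim r_n^2+r_nn^{-1/2}\,\mathrm{TV}(h)=o(n^{-1/2}). \tag{13}
$$
The conditional means thus contribute $o(1)$ to $R_n(\eta_{n,h})$. The conditionally centered summands are orthogonal, so by (12) their contribution has second moment $O((r_n+\varepsilon_n)^2)$. Hence
$$
R_n(\eta_{n,h})=o_p(1)\quad\text{for each fixed } h. \tag{14}
$$

**Term (II), with the estimated perturbation.** Choose piecewise linear integrators $h_1,h_2,\dots$ that are dense among the continuous functions on $\mathcal T$ vanishing at $-\infty$. Let $d_\ell(f)=\min_{i\le\ell}\|f-h_i\|$. On $\Omega_n$, (8) gives
$$
\|\hat\eta_n-\eta_{n,h}\|\lesssim n^{-1/2}\|\hat h_n-h\|+r_n^2 .
$$
Fix $\ell$, and apply the second bound in (12) with the $h_i$, $i\le\ell$, nearest to $\hat h_n$. For large $n$, on $\Omega_n$,
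$$
|R_n(\hat\eta_n)|\le\max_{i\le\ell}|R_n(\eta_{n,h_i})|+K\{d_\ell(\hat h_n)+\sqrt n\,r_n^2\}\,\frac1N\sum_jF(O_{j+1}),
$$
where $K$ does not depend on $\ell$. This bound holds pathwise, so the dependence between $\hat h_n$ and the summands is irrelevant.

The maximum is $o_p(1)$ by (14). The last average tends to $PF$ in probability, and $d_\ell(\hat h_n)\to d_\ell(\mathbb G)$ in distribution by (F2). Consequently, for every $\epsilon>0$,
$$
\limsup_n\mathrm P\big(\Omega_n,\ |R_n(\hat\eta_n)|>\epsilon\big)\le\mathrm P\big(K\,(PF)\,d_\ell(\mathbb G)\ge\epsilon\big).
$$
As $\ell\to\infty$, $d_\ell(\mathbb G)\to0$ almost surely. Thus $\mathrm{(II)}=o_p(1)$.

**Term (III).** Work on $\Omega_n$. If $\Psi(P)=0$, then every $\psi_k$ is zero and $\mathrm{(III)}=0$. Otherwise assume (A.8) with $c>2K_3$. By (8) and (9),
$$
\max_k|\psi_{jk}^{\hat\eta_j}-\psi_k|\le K_3r_n .
$$
The gap in (A.8) then forces $k_j\in\mathcal K_n^*$. It also gives $|\psi_{k_j}|\ge cr_n>K_3r_n$, so $m_j$ is the sign of $\psi_{k_j}$. The set $\mathcal K_n^*$ contains a maximizer of $|\psi_k|$, and therefore
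$$
\max_j|m_j\psi_{k_j}-\Psi(P)|\le\max_{k,l\in\mathcal K_n^*}\big||\psi_k|-|\psi_l|\big|=o(n^{-1/2}).
$$
Since $\Psi(P)$ and all the $1/\hat\sigma_{nj}$ are bounded, $\mathrm{(III)}=o(1)+O(N^{-1/2})=o(1)$.

Slutsky's theorem completes the proof. $\square$

## B Proof of lemmas for Theorem 4.1

The conditions of Theorem 4.1 are assumed throughout this section.

**Lemma B.1.** *There are a constant $K_1$ and a sequence $\varepsilon_n\to0$ such that $\mathrm P(\bigcap_{j=q_n}^nA_j)\to1$, where $A_j$ is the event that the following hold for all $k\le p_n$:*

* *(i) $\mathbb P_jF^2\le K_1$;*
* *(ii) $|(\mathbb P_j-P)[fI_s]|\le K_1r_n$ for all $s\in[-\infty,\tau]$ and $f\in\{1,\delta,U_k,U_k^2,\tilde Y,U_k\tilde Y\}$;*
* *(iii) $|\operatorname{Var}_{\mathbb P_j}(\phi_k)-\sigma_k^2|\le\varepsilon_n$.*

*Proof.* The event $\{\mathbb P_nF^2\le2PF^2\}$ has probability tending to one. It implies (i) for all $j\ge q_n$, because $\mathbb P_j\le(n/q_n)\mathbb P_n$.

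Consider a nonrandom family $\mathcal C_n$ of at most $(n\vee p_n)^3$ functions, each satisfying $|f|\le KF$. On the event above, the variables $Z_i=f(O_i)-Pf$ obey
$$
\sum_{i\le n}(Z_i^2+EZ_i^2)\le b:=7K^2nPF^2\qquad\text{for all } f\in\mathcal C_n .
$$
Apply (F1) with $t^2=10b\log(n\vee p_n)$. Each pair $(f,j)$ has exceptional probability at most $2(n\vee p_n)^{-5}$, and there are at most $(n\vee p_n)^4$ pairs. So, with probability tending to one,
$$
\max_{q_n\le j\le n}\ \max_{f\in\mathcal C_n}|(\mathbb P_j-P)f|\le t/q_n\lesssim r_n. \tag{15}
$$

For (ii), use quantiles of the finite measure $P[F1(X\in\cdot)]$ to choose a grid $-\infty=s_0<s_1<\cdots$ of at most $n+1$ points, ending at $\tau$, such that
$$
P[FJ_l]\le PF/n,\qquad J_l=1(s_{l-1}<X<s_l).
$$
Apply (15) to the functions $fI_{s_l}$ and $FJ_l$, with $f$ as in (ii). If $s_{l-1}<s\le s_l$, then $0\le I_s-I_{s_l}\le J_l$. Hence
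$$
|(\mathbb P_j-P)[fI_s]|\le|(\mathbb P_j-P)[fI_{s_l}]|+K(\mathbb P_j+P)[FJ_l]\lesssim r_n+1/n\lesssim r_n .
$$

For (iii), apply (15) to the functions $\phi_k$ and $r_n^{1/2}\phi_k^21(F\le r_n^{-1/2})$, all of which are bounded by a multiple of $F$. Uniformly in $j$ and $k$, this gives $|\mathbb P_j\phi_k|\lesssim r_n$ and
$$
|(\mathbb P_j-P)\phi_k^2|\lesssim r_n^{1/2}+(\mathbb P_n+P)[F^21(F>r_n^{-1/2})].
$$
The expectation of the last term tends to zero. Thus $\max_{j,k}|\operatorname{Var}_{\mathbb P_j}(\phi_k)-\sigma_k^2|=o_p(1)$, and it suffices to let $\varepsilon_n$ tend to zero slowly enough. $\square$

**Lemma B.2.** *For a suitable constant $K_2$, (8) holds almost surely on $A_j$.*

*Proof.* Part (ii) of Lemma B.1 with $f=1$ and $f=\delta$, together with right limits in $s$, gives $\|y_j-y\|+\|H_j-H\|\lesssim r_n$. By (A.3), $y$ and $y_j$ are bounded away from zero. Write
$$
(\hat\Lambda_j-\Lambda)(t)=\int_{(-\infty,t]}\Big(\frac1{y_j}-\frac1y\Big)dH_j+\int_{(-\infty,t]}\frac1y\,d(H_j-H).
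$$
The first integral is $O(r_n)$ because $H_j$ has mass at most one. The second is $O(r_n)$ by (2), because $1/y$ is bounded, monotone and left-continuous. Thus $\|\hat\Lambda_j-\Lambda\|\lesssim r_n$, and $\mathrm{TV}(\hat\Lambda_j)=\hat\Lambda_j(\tau)\le\Lambda(\tau)+1$.

The censoring times are almost surely distinct, so each jump of $\hat\Lambda_j$ is $O(1/j)$. The jumps have a bounded sum, so $\|\log\hat G_j+\hat\Lambda_j\|\lesssim1/j\le r_n^2$. Uniformly on $\mathcal T$,
$$
G/\hat G_j=\exp\{\hat\Lambda_j-\Lambda+O(r_n^2)\}=1+\hat\Lambda_j-\Lambda+O(r_n^2).
$$
Dividing by $G\ge G(\tau)$ gives both assertions. $\square$

**Lemma B.3.** *On $A_j$, the bounds (9)–(11) hold for all $k$ and all $\eta,\eta'\in\Theta_n$.*

*Proof.* Consider the vector of four moments
$$
z(s)=P'\big[(U_k,\ U_k^2,\ Y_g,\ U_kY_g)\,I_s\big],\qquad s\in[-\infty,\tau].
$$
In terms of $z=z(s)$, definition (3) reads
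$$
e(u,s)=z_3+\frac{z_4-z_1z_3}{z_2-z_1^2}\,(u-z_1).
$$
Likewise $\mu,v,1/v,\alpha,\psi$ are rational functions of $z(-\infty)$ whose only denominator is $z_2-z_1^2$. All these functions are bounded and Lipschitz in $z$, uniformly in $|u|\le B$, on any bounded set where $z_2-z_1^2$ is bounded away from zero.

On $A_j$, the empirical vector $z$ has three properties.

* It is uniformly within $O(r_n)$ of the vector for $(P,\eta_0)$, by Lemma B.1(i)–(ii) and $\|g-1/G\|\le K_2r_n$. By (A.6), both vectors therefore stay in a set of the kind just described.
* It changes by $O(\|g-g'\|\,\mathbb P_jF)=O(\|\eta-\eta'\|)$ when $\eta$ is replaced by $\eta'$.
* It is left-continuous in $s$, with total variation $O(\mathbb P_jF)=O(1)$.

The first property proves (9). The second shows that $\alpha_j^\eta$, $\psi_{jk}^\eta$ and $e_{jk}^\eta$ are Lipschitz in $\eta$. The third shows that $e=e_{jk}^\eta(u,\cdot)$ is left-continuous with $\|e\|+\mathrm{TV}(e)\lesssim1$. By (2),
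$$
\Big|\int eI_s\,dL-\int e'I_s\,dL'\Big|\le\{\|e\|+\mathrm{TV}(e)\}\|L-L'\|+\|e-e'\|\,\mathrm{TV}(L').
$$
Use this in (4), first with $(e',L')=(e_k,\Lambda)$ and then with the quantities belonging to $\eta'$. The other terms of (4) are controlled by the bounds already obtained, and we find
$$
|\phi_{jk}^\eta-\phi_k|\lesssim r_nF,\qquad |\phi_{jk}^\eta-\phi_{jk}^{\eta'}|\lesssim\|\eta-\eta'\|F .
$$
Finally, the empirical standard deviation is a seminorm bounded by the $L_2(\mathbb P_j)$ norm. The bounds on $\sigma_{jk}^\eta$ thus follow from the last display, Lemma B.1(i) and (iii), and (A.6). $\square$

## C Supplementary result: proof of Proposition 4.3

**The expansion.** Appendix B and the treatment of (I) and (III) do not depend on the sign. In (5), $\tilde Y-e$ becomes $\tilde Y+e$. By (A.7′) and the identity $E[\tilde YI_s\mid T,\boldsymbol U]=T1(T\ge s)$,
$$
v_k^{-1}P\big[(U_k-\mu_k)\{\tilde Y+e_k(U_k,s)\}I_s\big]=\gamma_k(s).
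$$
On $A_j$, subtract $m_j\sigma_{k_j}^{-1}\int\gamma_{k_j}\,d(L-\Lambda)$ from $\xi_j(\eta)$. The function $\gamma_k$ is left-continuous with $\|\gamma_k\|+\mathrm{TV}(\gamma_k)\lesssim1$, so (2) shows that (12) still holds. By (5), (9) and (10), the bound in (13) becomes
$$
r_n^2+(r_n+\varepsilon_n)n^{-1/2}\,\mathrm{TV}(h)=o(n^{-1/2}).
$$
The argument for (II) used only adaptedness, (12) and this order of the conditional mean. It therefore applies to the modified summands and proves (7).

By (2), the integrals contribute $O(\sqrt N\|\hat\Lambda_n-\Lambda\|)=O_p(\sqrt{N/n})$ to (7). They vanish if $T$ is independent of each $U_k$. This gives the two cases with a standard normal limit.

**The example.** Take $p=1$, $\tau=0$ and $q_n=\lfloor n/2\rfloor$. Let $U$, $V$ and $C$ be independent, with $U$ and $V$ Bernoulli$(1/2)$ and $C$ uniform on $[-2,-1]\cup[1,2]$. Put $T=-UV$. Then $\delta=1(C>0)$, $\tilde Y=-2\delta UV$, and
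$$
\mu_1=\tfrac12,\qquad v_1=\tfrac14,\qquad \alpha_0=-\tfrac14,\qquad \psi_1=-\tfrac12 .
$$
The regressor $UI_s$ is binary with mean in $[1/8,1/2]$, and $\tilde YI_s=0$ whenever $UI_s=0$. The regression (3) is therefore saturated, and for $u\in\{0,1\}$,
$$
e_1(u,s)=E_0(u,s,1)=-\frac{u\,1(s\le-1)}{2G(s)} .
$$
This function is bounded and left-continuous in $s$. Since $k_j\equiv1$, both parts of HLM's (A.7) hold. Conditions (A.1)–(A.3), (A.8) and their growth conditions are immediate.

Direct integration gives $\int_{(-\infty,-1]}dM/G=1-2\delta$. With the reversed sign, (4) becomes $\phi_1=2U(1-\delta-2\delta V)$. Put $Z=1-2\delta$. Then $P\phi_1=PZ=0$ and
$$
P\phi_1^2=3,\qquad P[\phi_1Z]=1,\qquad PZ^2=1,
$$
so (A.6) holds as well.

Here $\gamma_1(s)=-1(s\le-1)$. Every observed censoring time precedes every failure time, so $\hat\Lambda_n(-1)=-\log\mathbb P_n\delta+O_p(1/n)$. As $\Lambda(-1)=\log2$,
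$$
\int\gamma_1\,d(\hat\Lambda_n-\Lambda)=-\mathbb P_nZ+O_p(1/n).
$$
With probability tending to one, every $m_j$ equals $-1$. The right side of (7) is then
$$
-\frac1{\sqrt{3N}}\Big\{\sum_{i=q_n+1}^n\phi_1(O_i)-\frac Nn\sum_{i=1}^nZ_i\Big\}+o_p(1).
$$
The leading term is a sum of independent centered variables, each of size $O(n^{-1/2})$. Its variance is
$$
\frac13\Big(3-\frac{2N}n+\frac Nn\Big)\longrightarrow\frac56 .
$$
The Lindeberg central limit theorem gives the limit $\mathcal N(0,5/6)$. $\square$
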